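# The Optimal Query–Regret Trade-off for Non-Adaptive Probability Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional probability of one label among $k$ can be assembled from the outputs of squared-loss regressors. Such a reduction is judged by the number $n$ of regressors that a prediction queries and by the multiplier that converts regression regret into estimation error. A probability tree has multiplier of order $\log^2k$ with $\log_2 k$ queries, and an output code has constant multiplier with about $k$ queries. We determine the best trade-off for reductions whose training problems are fixed in advance and whose decoder is deterministic. For every $n\ge\log_2k$, the optimal multiplier is $\Theta(1+\log^2k/n)$. Logarithmic time therefore permits multiplier $\Theta(\log k)$ and no better, and a constant multiplier costs $\Theta(\log^2k)$ queries. The construction can be viewed as spending a fixed training budget on an envelope of threshold weights and sharing most of that envelope between levels of a tree. The lower bound allows arbitrary codes, real-valued targets and importance weights.

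## 1 Introduction

A model with a very large label set cannot examine every label whenever it reports a probability. A standard remedy is to train many scalar regressors and consult a few of them for each prediction. Their errors then accumulate. How much accumulation is unavoidable when only $n$ regressors may be consulted?

Beygelzimer, Langford, Lifshits, Sorkin and Strehl [2] raised this trade-off. They gave a family of reductions that runs from the conditional probability tree to the probabilistic error-correcting output code of [7]. Within that family, polylogarithmically many queries leave a multiplier of order at least $(\log k/\log\log k)^2$, and a constant multiplier takes $k^{\Omega(1)}$ queries. Langford [6] later posed as an open problem whether logarithmic computation and a constant multiplier are compatible.

Our construction has a parallel in the loss-design principle of Sharma [10]. A regret multiplier is decided by a local comparison of threshold weights. A fixed budget should therefore be spent on the upper envelope of the weights that might be needed. In a tree, each level needs its own envelope, and buying all of them is too expensive. We show that the part of the envelope at a large threshold can be bought once for many levels. A similar local comparison, made against a distribution that covers all scales at once, gives the lower bound.

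Write $C_*(k,n)$ for the best multiplier of a non-adaptive reduction whose deterministic decoder makes $n$ queries. The main result, Theorem 8, gives

$$
C_*(k,n)=\Theta\Big(1+\frac{\log^2k}{n}\Big)\qquad\text{for all }n\ge\log_2k .
$$

It also covers smaller $n$, up to a constant in an exponent. For this class of reductions, the theorem answers Langford's question in the negative and identifies the attainable multiplier at every budget from logarithmic upward.

## 2 Setting and relation to earlier work

Let $k\ge2$. Condition on the features, and let $p$ be the conditional law of the label on $[k]$. For a signed measure $\nu$ and a function $g$ on $[k]$, write $\nu(g)=\sum_z\nu_zg(z)$. The symbol $\lesssim$ hides an absolute constant.

A *non-adaptive reduction* consists of a finite set of regressors, a training rule and a decoder. The training rule turns a label $z$ into a random pair $(i,a)$, where $i$ is a regressor and $a\in[0,1]$ is its target. The law of this pair does not depend on any fitted regressor. A rule that emits several examples, with or without importance weights, is represented by drawing one of them in proportion to its weight. Put

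$$
u_i(z)=\Pr(i\text{ is drawn}\mid z),\qquad v_i(z)=\mathbb E[a\,\mathbf 1\{i\text{ is drawn}\}\mid z].
$$

Then $0\le v_i\le u_i$ and $\sum_iu_i=1$. When $p(u_i)>0$, the best prediction of regressor $i$ is $\mu_i(p)=p(v_i)/p(u_i)$.

Let $B_i\in[0,1]$ be the prediction actually made. Given a label $y$, the decoder reads at most $n$ of the values $B_i$ and returns $\hat p_y$. It is deterministic, and it may choose each query after seeing the earlier answers. Following [2, 6], define

$$
\mathrm{Reg}(p,B)=\sum_ip(u_i)\big(B_i-\mu_i(p)\big)^2,\qquad
\mathrm{Err}(p,B)=\sum_yp_y(\hat p_y-p_y)^2 .
$$

The *multiplier* of the reduction is the least $C$ such that $\mathrm{Err}\le C\,\mathrm{Reg}$ for all $p$ and $B$. Averaging over the features gives the same inequality for every joint law. A degenerate feature distribution shows that no smaller constant does so. The infimum of the multiplier over all $n$-query reductions is $C_*(k,n)$.

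**Regret of a composite rule.** Suppose that a rule first draws an index $j$, independently of the label, and that $j$ specifies a partition of the labels into cells. It then applies a sub-rule attached to $j$ and to the label's cell $V$. Different sub-rules use different regressors. The *conditional regret* $E_{j,V}$ is the regret of that sub-rule under $p(\cdot\mid V)$, and it is zero if $p(V)=0$. Directly from the definition,

$$
\mathrm{Reg}=\mathbb E_j\sum_Vp(V)E_{j,V}=\sum_yp_y\,e(y),\qquad e(y)=\mathbb E_jE_{j,V_j(y)}, \tag{1}
$$

where $V_j(y)$ is the cell containing $y$. To bound the multiplier by $C$, it suffices to show $(\hat p_y-p_y)^2\le C\,e(y)$ whenever $p_y>0$.

**Earlier work and extent of the claim.** The closest result is Theorem 3 of [2]. For $b$ a power of two and $k$ a power of $b$, it attains multiplier $4(\log_bk)^2((b-1)/b)^2$ with $(b-1)\log_bk$ queries. The survey [3] discusses importance weights in reductions and explains why non-adaptive reductions are preferred: their subproblems are easier to form and to train in parallel.

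The representation of a binary proper loss by a threshold weight is developed in [4, 8]. Sharma [10] shows that the sharp multiplier between two such regrets is the essential supremum of the ratio of their weights. He also shows that the best weight under a floor and a mass constraint is a clipped multiple of the envelope. That paper does not treat multiclass reductions.

Several other tools below are borrowed. Subsampling one class and correcting the odds is standard in cost-sensitive learning [5, 11]. Averaging over parities is the decoding rule of [7]. Polynomial hashing followed by a parity is a small-bias construction of the kind given in [1]. The Taylor-coefficient encoding in Theorem 6 is the code of Rosenbloom and Tsfasman [9]. The dyadic stopping rule is in the style of Calderón and Zygmund, and the lower bound uses the familiar fact that leverage scores sum to the dimension. What is claimed here is the trade-off, together with the construction and the lower bound that establish it.

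## 3 A lower bound on the multiplier

As in the sharpness argument of [10], a multiplier can be tested by an infinitesimal perturbation. Here only the regressors that the decoder reads have to be charged. Throughout this section, a regressor with $u_i\equiv0$ is given the value $0$ and is otherwise ignored.

**Lemma 1 (Local test).** *Suppose a reduction has finite multiplier $C$. Let $p$ have full support, and let $S$ be the set of regressors read on input $y$ when $B=\mu(p)$. Put $g_i=v_i-\mu_i(p)u_i$. Then every signed measure $\nu$ of total mass zero satisfies*

$$
p_y\nu_y^2\le C\sum_{i\in S}\frac{\nu(g_i)^2}{p(u_i)} .
$$

*Proof.* When $B=\mu(p)$ the regret is zero, so the decoder returns $p_y$. For small $\epsilon>0$, the measure $p'=p+\epsilon\nu$ is a distribution with full support. Let $B'$ equal $\mu(p)$ on $S$ and $\mu(p')$ elsewhere. The decoder sees the same answers as before and again returns $p_y$. Hence $\mathrm{Err}(p',B')\ge p'_y\epsilon^2\nu_y^2$. Since $p(g_i)=0$,

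$$
\mathrm{Reg}(p',B')=\sum_{i\in S}\frac{p'(g_i)^2}{p'(u_i)}=\epsilon^2\sum_{i\in S}\frac{\nu(g_i)^2}{p'(u_i)} .
$$

Divide by $\epsilon^2$ and let $\epsilon\to0$. ∎

**Theorem 2 (Lower bound).** *For all $k\ge2$ and $n\ge1$,*

$$
C_*(k,n)\ge\max\Big\{\frac18,\ \frac{(\ln k)^2}{2^{18}\,n}\,k^{1/(8n)}\Big\}.
$$

*Proof.* If $B\equiv1/2$, the regret is at most $1/4$ for every $p$. The output for label $1$ differs by at least $1/4$ from one of the values $p_1=1$ and $p_1=1/2$. For that value the error is at least $1/32$, which gives the bound $1/8$. This bound is the larger of the two when $k<2^{16}$, so assume $k\ge2^{16}$.

*A family of smoothings.* Put $\Lambda=\frac12\ln k$, and let $\tau$ be the probability measure $dt/(\Lambda t)$ on $[k^{-1/2},1]$. For a distribution $Q$ with full support, let

$$
\mathcal V_t=\operatorname{span}\big(\{1\}\cup\{u_i,v_i:Q(u_i)>t\}\big),\qquad d_t=\dim\mathcal V_t .
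$$

Because $\sum_iQ(u_i)=1$,

$$
\int t\,d_t\,d\tau(t)\le\frac1\Lambda\int_0^1\big(1+2\,\#\{i:Q(u_i)>t\}\big)\,dt=\frac3\Lambda . \tag{2}
$$

For a distribution $p$, let $f_t$ be the unique element of $\mathcal V_t$ such that $Q(f_tg)=p(g)$ for all $g\in\mathcal V_t$. Then $Q(f_t)=1$, so $\|f_t\|^2:=Q(f_t^2)\ge1$. Let $\rho_t(Q,p)$ be the distribution $f_t^2Q/\|f_t\|^2$.

*A distribution that covers the family.* Consider the compact convex set of tuples $(p^y)_{y\in[k]}$ of distributions with $p^y_y\ge1/2$. For such a tuple put $Q=\frac1k\sum_yp^y$. Every entry of $Q$ is at least $1/(2k)$. Define a map of this set to itself by

$$
p^y\longmapsto\tfrac12\delta_y+\tfrac14Q+\tfrac14\int\rho_t(Q,p^y)\,d\tau(t). \tag{3}
$$

Unless $t$ is one of the finitely many numbers $Q(u_i)$, the space $\mathcal V_t$ is locally constant in the tuple, and $\rho_t$ is continuous there. Bounded convergence shows that the map is continuous. By Brouwer's theorem it has a fixed point, which we use from now on.

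Let $\psi_1,\dots,\psi_{d_t}$ be an orthonormal basis of $\mathcal V_t$ in $L^2(Q)$. The function $f_t^y$ associated with $p^y$ satisfies

$$
\|f_t^y\|^2=\sum_jp^y(\psi_j)^2\le\sum_jp^y(\psi_j^2).
$$

The right side has average $d_t$ over $y$. By (2) and two applications of Markov's inequality, some $y$ satisfies

$$
Q_y\le3/k,\qquad\int t\,\|f^y_t\|^2\,d\tau(t)\le9/\Lambda .
$$

Fix this $y$, and drop the superscript from $p^y$ and $f_t^y$. By (3), $p$ has full support. Let $S$ and $g_i$ be as in Lemma 1.

*The perturbation.* Write $m_i=Q(u_i)$ and $\gamma=k^{1/(8n)}$. The set of $t$ with $t\|f_t\|^2\le18/\Lambda$ has $\tau$-measure at least $1/2$. Remove from it the intervals $[m_i,\gamma m_i)$ for $i\in S$, each of which has measure at most $1/(4n)$. The remaining set $T$ has $\tau(T)\ge1/4$. Define

$$
\nu=p-\frac1{\tau(T)}\int_Tf_tQ\,d\tau(t).
$$

This measure has total mass zero. For $t\in T$,

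$$
|f_t(y)|\,Q_y\le\|f_t\|\sqrt{Q_y}\le\Big(\frac{54}{\Lambda\sqrt k}\Big)^{1/2}\le\frac14 .
$$

Therefore $\nu_y\ge1/4$.

Fix $i\in S$ and $t\in T$. If $t<m_i$, then $g_i\in\mathcal V_t$, and $Q(f_tg_i)=p(g_i)=0$. Otherwise $t\ge\gamma m_i$, and the bound $|g_i|\le u_i$ gives

$$
Q(f_tg_i)^2\le m_i\,Q(f_t^2u_i)\le\frac{18\,m_i}{\Lambda t}\,\rho_t(u_i).
$$

The fixed-point equation gives $\int\rho_t(u_i)\,d\tau\le4p(u_i)$. By Cauchy–Schwarz,

$$
\nu(g_i)^2\le16\Big(\int_{\gamma m_i}^\infty\frac{18\,m_i}{\Lambda^2t^2}\,dt\Big)\,4p(u_i)=\frac{1152}{\gamma\Lambda^2}\,p(u_i).
$$

Lemma 1 now yields $1/32\le1152\,Cn/(\gamma\Lambda^2)$. Thus $C\ge\gamma(\ln k)^2/(147456\,n)$. ∎

## 4 The budgeted reduction

We build estimators for one bit, for a short block of bits, and for a long segment. We then combine several encodings of the label. Throughout, $y$ is a label with $p_y>0$.

A *meter at scale $s\in(0,1]$* for a quantity $r\in[0,1]$ is a sub-rule together with a decoding routine. The routine either accepts, returning some $\hat r\in[0,1]$, or rejects. It always accepts when $s=1$. With $E$ the conditional regret of the sub-rule, it must satisfy

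$$
\text{accept}\ \Rightarrow\ |\hat r-r|\lesssim\sqrt{sE}+E,\qquad\quad
\text{reject}\ \Rightarrow\ s\lesssim\min\{r,s\}+E. \tag{4}
$$

### 4.1 One bit

Suppose each label in a cell carries a bit. The *probe at scale $s$* has two regressors, indexed by $\beta\in\{0,1\}$, and a dummy regressor. Its training rule draws $\beta$ uniformly.

- If the label's bit differs from $\beta$, the rule sends target $1$ to regressor $\beta$.
- Otherwise it sends target $0$, to regressor $\beta$ with probability $s$ and to the dummy with probability $1-s$.

Let $x$ be the conditional probability that the bit differs from that of $y$. The decoder reads the prediction $B$ of the regressor indexed by the bit of $y$, and computes

$$
\hat x=\min\Big\{s,\ \frac{sB}{1-B+sB}\Big\}.
$$

**Lemma 3 (Probe).** *The probe satisfies*

$$
\max\{x,s\}\,\big(\hat x-\min\{x,s\}\big)^2\le32s^2E . \tag{5}
$$

*If it accepts exactly when $s=1$ or $\hat x\le s/2$, it is a meter for $x$.*

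*Proof.* The regressor that is read has mass $(x+s(1-x))/2\ge\max\{x,s\}/2$ and mean $\mu=x/(x+s(1-x))$. At $B=\mu$ the estimate equals $\min\{x,s\}$. The estimate is constant for $B\ge1/(2-s)$. For smaller $B$, its derivative is $s/(1-B+sB)^2\le4s$. This proves (5).

If $x\le s$, then (5) gives $|\hat x-x|\le\sqrt{32sE}$. If $x>s$ and $\hat x\le s/2$, it gives $|\hat x-x|\le x\le128E$. If $\hat x>s/2$, then either $x\ge s/4$ or (5) gives $s\le512E$. ∎

**The role of the envelope.** This paragraph explains the design and is not used in the proofs. As a loss for $x$, the regressor just described is a proper loss with threshold weight $2s^2/(t+s(1-t))^3$. That weight is within a constant factor of the uniform density $1/s$ on $(0,s)$.

A path of $L$ levels may lose a fraction $s$ of its mass at each of about $1/s$ levels, for any $s\in[1/L,1]$. The envelope of the corresponding densities is $\min\{L,1/t\}$, and its mass is $1+\ln L$. Applying the rule of [10] at each level would therefore cost about $L\ln L$ in total. We instead buy the scale $512^j/L$ once for every $2^j$ levels, at total cost $\sum_jL/2^j\le2L$. This requires a meter for a whole block whose constants do not grow with the block's length.

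### 4.2 A block of bits

**Lemma 4 (Block meter).** *Suppose each label in a cell carries a $D$-bit string, and let $r$ be the conditional probability that the string differs from that of $y$. At every scale $s$, there is a meter for $r$ that uses $O(D^9)$ queries and arithmetic operations. Its training rule does not depend on $y$, and the constants in (4) do not depend on $D$.*

*Proof.* Identify labels with their strings, and condition all probabilities on the cell. Choose a prime $b\in[8D^4,16D^4]$, and put $\varepsilon=1/(8D^3)$. For $a\in\mathbb F_b$, let $h_a(z)=\sum_{j=1}^Dz_ja^{j-1}$. Two distinct strings collide for at most an $\varepsilon$ fraction of the points $a$. Write residues with $\lceil\log_2b\rceil$ bits, and let $\chi$ range over the parities of all subsets of these bits.

*Training.* Draw $a$, $\chi$ and $j\in[D]$ uniformly. Then apply one of the following, each with probability $1/3$:

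1. a probe at scale $s$ for the bit $\chi(h_a(z))$;
2. a *coarse* probe at scale $s$ for the bit $z_j$, on the cell of strings that share $h_a(z),z_1,\dots,z_{j-1}$;
3. a *fine* probe at scale $s'=s/D^2$, for the same bit on the same cell.

Let $x_{a\chi}$ and $E_{a\chi}$ be the disagreement probability and conditional regret of the first probe. For the cell of $y$ in items 2 and 3, let $q_{aj}$ be its probability and $x_{aj}$ its disagreement probability. Let $E_{aj}$ and $E'_{aj}$ be the coarse and fine conditional regrets. Every $x_{a\chi}$ and $x_{aj}$ is at most $r$.

Let $U_a=\Pr(h_a(z)\ne h_a(y))$ and $W_a=r-U_a$. Exactly half of the parities separate two distinct residues, so

$$
U_a=2\,\mathbb E_\chi x_{a\chi},\qquad
W_a=(1-U_a)\Big(1-\prod_j(1-x_{aj})\Big)=\sum_jq_{aj}x_{aj},\qquad
\mathbb E_aW_a\le\varepsilon r .
$$

Write $\langle\xi\rangle=\mathbb E_a\sum_jq_{aj}\xi_{aj}$. Identity (1) gives

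$$
\mathbb E_{a,\chi}E_{a\chi}\le3E,\qquad\langle E_{aj}\rangle\le3DE,\qquad\langle E'_{aj}\rangle\le3DE. \tag{6}
$$

*Decoding.* Put $\hat U_a=2\,\mathbb E_\chi\hat x_{a\chi}$. Let $\tilde x_{aj}$ be the fine estimate if the fine probe accepts, and the coarse estimate otherwise. Put

$$
\hat W_a=(1-\hat U_a)\Big(1-\prod_j(1-\tilde x_{aj})\Big).
$$

Let $\hat W$ be the point of $[0,\varepsilon s]$ nearest to $\mathbb E_a\hat W_a$, and set $\hat r=\min\{1,\mathbb E_a\hat U_a+\hat W\}$. Accept exactly when $s=1$ or $\hat r\le s/2$. All averages are computed by enumeration. This takes $O(D^8)$ queries and $O(D^9)$ operations.

*The case $r\le s$.* By (5) and (6), $\mathbb E_a|\hat U_a-U_a|\lesssim\sqrt{sE}$.

If a fine probe accepts, its error is $\lesssim\sqrt{s'E'_{aj}}+E'_{aj}$. If it rejects, then $s'\lesssim x_{aj}+E'_{aj}$, and the coarse probe has error $\lesssim\sqrt{sE_{aj}}=D\sqrt{s'E_{aj}}$. In either case,

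$$
|\tilde x_{aj}-x_{aj}|\lesssim\sqrt{s'E'_{aj}}+E'_{aj}+D\sqrt{E_{aj}(x_{aj}+E'_{aj})}.
$$

We have $\langle1\rangle\le D$ and $\langle x_{aj}\rangle\le\varepsilon s$. Cauchy–Schwarz and (6) give

$$
\langle|\tilde x_{aj}-x_{aj}|\rangle\lesssim\sqrt{sE}+DE+D\sqrt{DE(\varepsilon s+DE)}\lesssim\sqrt{sE}+D^2E .
$$

Since $q_{aj}=(1-U_a)\prod_{j'<j}(1-x_{aj'})$, telescoping the product gives

$$
|\hat W_a-W_a|\le|\hat U_a-U_a|+\sum_jq_{aj}|\tilde x_{aj}-x_{aj}| .
$$

Both $\hat W$ and $\mathbb E_aW_a$ lie in $[0,\varepsilon s]$. A minimum is at most a geometric mean, so

$$
|\hat W-\mathbb E_aW_a|\lesssim\sqrt{sE}+\min\{\varepsilon s,D^2E\}\lesssim\sqrt{sE}.
$$

Hence $|\hat r-r|\lesssim\sqrt{sE}$. On rejection, $s/2<r+O(\sqrt{sE})$, which implies $s\lesssim r+E$.

*The case $r>s$.* The rejection inequality is immediate. On acceptance, $\mathbb E_{a,\chi}\hat x_{a\chi}\le s/4$. Put $\xi=x_{a\chi}/r\in[0,1]$ and $d=(\xi-\hat x_{a\chi}/s)_+\le\xi$. The average of $\xi$ is at least $(1-\varepsilon)/2\ge7/16$, so the average of $d$ is at least $3/16$.

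Because $\min\{x_{a\chi},s\}\ge s\xi$, inequality (5) gives $rd^3\le r\xi d^2\le32E_{a\chi}$. Jensen's inequality and (6) give $r\lesssim E$. Finally, $|\hat r-r|\le r$. ∎

### 4.3 A long segment

Block meters make many queries, so the decoder must use them sparingly. Suppose the labels carry bit strings. Consider a segment made of $N$ consecutive *atoms* of $D$ bits each, where $N$ is a power of two. A *block* $I$ is a dyadic interval of atoms, and $|I|$ is its number of atoms.

Let $r_I$ be the probability that a label differs from $y$ within $I$, given that it agrees with $y$ on all bits before $I$. The quantity $1-r_I$ is multiplicative over adjacent blocks. Let $\theta$ be its value for the whole segment.

Fix parameters $h\in(0,1]$ and $G\ge1$. Let $m_*$ be the least positive integer with $2^{m_*}h\ge N$. For $1\le m\le m_*$, set

$$
s(I,m)=\min\Big\{1,\ \frac{G\,|I|^9\,m^2\,2^mh}{N}\Big\}.
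$$

The training rule draws $m$ with probability proportional to $m^{-2}$, and draws one of the $2N-1$ blocks uniformly. It then applies the meter of Lemma 4 at scale $s(I,m)$ to the bits in $I$. The cells are determined by the bits before $I$. Define $e(y)$ by (1).

The decoder performs a *sweep*. It keeps a list of blocks that tile the atoms before an atom $j$. It also keeps a current block $I\ni j$, an epoch $m$ and a counter $c$. Initially the list is empty, $j=m=1$, $I=\{1\}$ and $c=0$. While $j\le N$, it calls the meter for $(I,m)$ on the cell of $y$.

- **On acceptance**, it deletes the listed blocks contained in $I$ and lists $I$ with its estimate $\hat r_I$. It moves $j$ to the atom after $I$ and sets $I=\{j\}$.
- **On rejection**, it adds $s(I,m)$ to $c$. If $c<2^mh$, it replaces $I$ by its parent. Otherwise it increases $m$ by one, resets $c$ to zero and sets $I=\{j\}$.

The output is $\hat\theta=\prod_I(1-\hat r_I)$, where the product runs over the final list.

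**Lemma 5 (Sweep).** *The sweep makes at most $N+m_*$ calls on single atoms, and its other calls satisfy $\sum|I|^9\lesssim N/G$. For every $P\in[0,1]$ with $P(1-\theta)\le h$,*

$$
\big|\min\{h,P(1-\hat\theta)\}-P(1-\theta)\big|\lesssim\sqrt{GhN\,e(y)}. \tag{7}
$$

*Proof.* A listed block does not contain $j$, so it lies inside $I$ or is disjoint from $I$. Acceptance therefore preserves the tiling. A rejected call has scale below one, so its scale is not truncated. If the rejection leaves $c<2^mh$, then $|I|^9<N$, and the parent exists. No call is rejected in epoch $m_*$.

A call on a single atom occurs at the start, after an acceptance, or at the start of a new epoch. This gives the first count. Every other call follows the rejection of a child in the same epoch, and that rejection left $c<2^mh$. The untruncated scale of a parent is $512$ times that of its child. The calls on larger blocks in epoch $m$ therefore satisfy

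$$
\sum s(I,m)\le\sum\frac{G|I|^9m^22^mh}{N}\le512\cdot2^mh . \tag{8}
$$

Thus $\sum|I|^9\le512N/(Gm^2)$ in epoch $m$, and summing over $m$ gives the second count.

To prove (7), put $\eta=4GNe(y)$, and let $c_0\in(0,1)$ be a sufficiently small absolute constant. The left side of (7) is at most $h$, so we may assume $\eta<c_0h$. Truncation at $h$ cannot increase the error, so it suffices to show $P|\hat\theta-\theta|\lesssim\sqrt{h\eta}$.

*The total error of the listed estimates.* Let $M$ be the last epoch reached, and put $g=2^Mh$. Each pair $(I,m)$ is drawn with probability at least $1/(4Nm^2)$. The conditional regrets on the cells of $y$ therefore satisfy

$$
\sum_{m\le M}\sum_IE_{I,m}\le M^2\eta/G . \tag{9}
$$

In the final list, the scales of the single atoms sum to at most $GM^2g$. By (8), the other scales sum to at most $1024g$. From (4), (9) and Cauchy–Schwarz,

$$
\Delta:=\sum_{I\text{ final}}|\hat r_I-r_I|\lesssim M^2\sqrt{g\eta}. \tag{10}
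$$

If $M=1$, the claim follows from $|\hat\theta-\theta|\le\Delta$. Assume now that $M\ge2$, and put $R=\sum_{I\text{ final}}r_I$.

*A completed epoch forces $R\gtrsim g$.* The scales rejected in epoch $M-1$ sum to at least $g/2$. No block is rejected twice in one epoch, because a rejection is followed by an ascent that either covers the block or ends the epoch.

Let $\mathcal J$ consist of the maximal blocks rejected in epoch $M-1$. These blocks are disjoint. Write $s_J=s(J,M-1)$ and $\zeta_J=\min\{r_J,s_J\}$. In that epoch, the scales of all dyadic sub-blocks of $J$, including $J$, sum to at most $2s_J$. Hence $\sum_{J\in\mathcal J}s_J\ge g/4$. The right side of (9) is at most $c_0M^22^{-M}g$. For small $c_0$, the rejection inequality in (4) therefore gives

$$
\sum_{J\in\mathcal J}\zeta_J\gtrsim g .
$$

Each $J\in\mathcal J$ is either a union of final blocks or is strictly contained in one. In the first case, $r_J\le\sum_{I\subseteq J}r_I$, with the sum over final blocks. All members of this kind contribute at most $R$.

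For the second case, fix a final block $I$ that strictly contains members of $\mathcal J$, and let $Z$ be the sum of their values $\zeta_J$. The block $I$ was accepted after those rejections, so in an epoch $m\ge M-1$. One of its children was rejected in epoch $m$, so its untruncated scale is below $512$. Disjoint sub-blocks of $I$ satisfy $\sum|J|^9\le|I|^9$, and hence $Z\le512$. Multiplicativity gives

$$
r_I\ge1-e^{-Z}\ge Z/513 .
$$

Adding the two cases proves $R\gtrsim g$.

*Conclusion.* By (10), $\Delta\lesssim\sqrt{c_0}\,M^22^{-M/2}g$. For small $c_0$ this gives $\Delta\le R/2$, and so $\sum_{I\text{ final}}\min\{r_I,\hat r_I\}\ge R/2$. Telescoping the two products yields

$$
|\hat\theta-\theta|\le\Delta\exp(1-R/2).
$$

Also $\theta\le\exp(-R)$, so $P\le h/(1-\exp(-R))$. It follows that

$$
P|\hat\theta-\theta|\lesssim\frac{h\Delta}{2\sinh(R/2)}\le\frac{h\Delta}{R}\lesssim M^22^{-M/2}\sqrt{h\eta}\lesssim\sqrt{h\eta}.\qquad∎
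$$

### 4.4 Several encodings

Bound (7) improves when little probability leaves the path of $y$ within the segment. With several encodings, most paths lose little probability at large depth. Let $L$ be the least power of two with $2^L\ge k$.

**Theorem 6 (Upper bound).** *For every integer $H$ with $1\le H\le L$, there is a non-adaptive reduction with $O(HL)$ queries and multiplier $O(L/H)$.*

*Proof.* Let $\ell_0$ be the least power of two with $\ell_0^{19}\ge L$ and $2^{\ell_0}\ge L$. Then $\ell_0\le L$ and $\ell_0\lesssim L^{1/19}$. Regard the labels as distinct polynomials of degree less than $L/\ell_0$ over the field with $2^{\ell_0}$ elements. Fix $H$ distinct field elements $a$.

The encoding $\phi_a(z)$ lists the coefficients of $z(T+a)$, starting with the constant term. It is an injective map into $\{0,1\}^L$. For $z\ne y$, let $\lambda_a(z)$ be $\ell_0$ times the multiplicity of $a$ as a root of $z-y$. Then $\sum_a\lambda_a(z)<L$. If $\phi_a(z)$ and $\phi_a(y)$ agree on their first $\ell$ bits and $\ell_0$ divides $\ell$, then $\lambda_a(z)\ge\ell$.

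*Segments.* Cut each encoding into segments, all with $G=1$. The first segment consists of $\ell_0$ bits and has $(N,D,h)=(1,\ell_0,1)$. For each power of two $\ell$ with $\ell_0\le\ell<L$, bits $\ell+1,\dots,2\ell$ form a segment. Its parameter $D$ is the largest power of two not exceeding $(L/\ell)^{1/18}$, and

$$
N=\ell/D,\qquad h=\min\{1,\,4L/(H\ell)\}.
$$

The choice of $\ell_0$ ensures $D\le\ell$. Since $h\ge1/\ell$, we have $N+m_*\lesssim\ell$. By Lemmas 4 and 5, the sweep of this segment makes $O(\ell D^9)=O(\sqrt{\ell L})$ queries. The first segment needs $O(\ell_0^9)$ queries. Each encoding therefore costs $O(L)$ queries.

*Allocation of the budget.* Index the segments by $\sigma$. The first has $hN=1$, and the others have $hN\le8(L/H)(\ell/L)^{1/18}$. Hence

$$
\Gamma:=\sum_\sigma\sqrt{h_\sigma N_\sigma}\lesssim\sqrt{L/H}.
$$

The training rule draws $a$ uniformly and draws $\sigma$ with probability $\omega_\sigma=\sqrt{h_\sigma N_\sigma}/\Gamma$. It then applies the rule of Section 4.3. Let $e_{a\sigma}$ be the quantity $e(y)$ for that rule, and put $e_a=\sum_\sigma\omega_\sigma e_{a\sigma}$. For the complete rule, $e(y)=\mathbb E_ae_a$.

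*Decoding.* For each $a$, start from $\hat P=1$ and process the segments in order, using

$$
\hat P\leftarrow\hat P-\min\{h_\sigma,\ \hat P(1-\hat\theta_\sigma)\}. \tag{11}
$$

Call the result $\hat P_a$. Return a median of these $H$ numbers.

*Error.* Call $a$ *good* if $\sum_{z\ne y}p_z\lambda_a(z)\le4L/H$. Fewer than $H/4$ points fail to be good. Fix a good $a$ and a segment $\sigma$, and let $P$ be the true probability of agreeing with $y$ before that segment.

The number $P(1-\theta_\sigma)$ is the probability that the first disagreement occurs inside the segment. It is at most $h_\sigma$: this is trivial when $h_\sigma=1$, and it follows from Markov's inequality otherwise. Lemma 5 therefore bounds the error of update (11) when it is applied to the true $P$. The update is $1$-Lipschitz in $\hat P$, so these errors add:

$$
|\hat P_a-p_y|\lesssim\sum_\sigma\sqrt{h_\sigma N_\sigma e_{a\sigma}}=\Gamma\sum_\sigma\omega_\sigma\sqrt{e_{a\sigma}}\le\Gamma\sqrt{e_a}.
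$$

Fewer than $H/4$ points have $e_a>4e(y)$. More than half of the $\hat P_a$ are thus within $O(\Gamma\sqrt{e(y)})$ of $p_y$, and so is their median. Identity (1) completes the proof. ∎

## 5 Small budgets and the full trade-off

**Proposition 7 (Few queries).** *For all $k\ge2$ and $n\ge1$, we have $C_*(k,n)\lesssim n\,k^{12/n}$.*

*Proof.* For $n\le2$, draw a uniform label $i$ and send the target $\mathbf 1\{z=i\}$ to regressor $i$. Returning $B_y$ gives multiplier at most $k$.

For $n\ge3$, let $N$ be the largest power of two not exceeding $n/3$, and put $D=\lceil(\log_2k)/N\rceil$. Treat the whole label, padded to $ND$ bits, as one segment with $h=1$. Then $m_*\le N$ and $\theta=p_y$.

On single atoms, replace the meter of Lemma 4 by the following one. The training rule draws one of the $2^D$ strings uniformly, and it probes the bit that indicates whether the label's atom equals that string. The decoder reads the probe for the string of $y$. This takes one query. By Lemma 3 and (1), it satisfies (4) with $2^DE$ in place of $E$.

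The proof of Lemma 5 uses only the defining properties of a meter. It therefore applies with $2^De(y)$ in place of $e(y)$. Choose $G$ to be a sufficiently large constant multiple of $D^9$. The calls on larger blocks then make at most $N$ queries in total, so the sweep makes at most $3N\le n$.

Taking $P=1$ in (7) gives multiplier $O(D^92^DN)=O(4^Dn)$. Since $N>n/6$, we have $4^D\le4k^{12/n}$. ∎

**Theorem 8 (Optimal trade-off).** *For all $k\ge2$ and $n\ge1$,*

$$
\Big(1+\frac{\log^2k}{n}\Big)k^{1/(8n)}\ \lesssim\ C_*(k,n)\ \lesssim\ \Big(1+\frac{\log^2k}{n}\Big)k^{12/n}.
$$

*In particular, for $n\ge\log_2k$,*

$$
\boxed{\quad C_*(k,n)=\Theta\Big(1+\frac{\log^2k}{n}\Big).\quad}
$$

*Proof.* If $n\ge\ln k$, then $k^{1/(8n)}$ is bounded, and the lower bound follows by adding the two bounds in Theorem 2. If $n<\ln k$, then $(\ln k)^2/n>1$, and the second of those bounds suffices.

Let $A$ be a constant such that Theorem 6 uses at most $AHL$ queries. For $n\ge AL$, take $H=\min\{L,\lfloor n/(AL)\rfloor\}$. This gives multiplier $O(1+L^2/n)$. For $n<AL$, use Proposition 7 and $n\le A^2L^2/n$. ∎

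**Three budgets.** The table compares the optimum with the best member of the family in [2].

| Queries | Multiplier in [2] | Optimal multiplier |
|---|---|---|
| $\Theta(\log k)$ | $\Theta(\log^2k)$ | $\Theta(\log k)$ |
| $\Theta(\log^{3/2}k)$ | $\Theta((\log k/\log\log k)^2)$ | $\Theta(\sqrt{\log k})$ |
| $\Theta(\log^2k)$ | $\Theta((\log k/\log\log k)^2)$ | $\Theta(1)$ |

**What the trade-off does not cover.** Theorem 2 places no limit on training time or on the decoder's computation. It does use two assumptions. The training problems must not depend on the fitted regressors, and the decoder must be deterministic. Langford's formulation can also be read as allowing training examples to depend on earlier predictions. No claim is made here about that reading or about randomized decoders.

## 6 Implementation

Count arithmetic on reals and on $O(\log k)$-bit integers, a random draw, and an oracle call as one operation each. The primes used in Lemma 4 depend only on $k$ and can be tabulated.

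The logarithmic-time reduction is the sweep of Section 4.3 on the binary expansion of the label, with $N=L$ and $D=G=h=1$. It returns $\hat\theta$. By Lemmas 4 and 5, a prediction takes $O(\log k)$ operations for every possible $B$, and the multiplier is $O(\log k)$.

Training draws a block, an epoch and a probe, evaluates one hash, and emits one example with a binary target. This also takes $O(\log k)$ operations. A regressor is named by $O(\log k)$ bits. Appending the name to the feature vector turns the whole collection into a single regression problem.

For general $H$, the encodings in Theorem 6 add time polynomial in $\log k$. The matching bounds in that range concern the number of queries.

## 7 Discussion

Between $\log k$ and $\log^2k$ queries, the best product of query count and multiplier has order $\log^2k$. The lower bound comes from a budget constraint: a unit of training mass must be divided among about $\log k$ scales of regressor mass. The upper bound meets it by covering every threshold scale while paying for the larger scales only once per block.

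The constants have not been optimized and are large, so the construction is not proposed as a practical replacement for a probability tree. No experiments were run. A smaller multiplier also does not by itself give a better fitted model, because the hashed regression problems may be harder to learn. Finally, the construction relies on subsampling, or equivalently on importance weights. If non-adaptive training must be deterministic and emit only $O(\log k)$ unweighted examples, the results here and in [2] leave the logarithmic-time optimum between orders $\log k$ and $\log^2k$.
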